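# The Limits of Bayesian Moment Matching for SAT: Tight Clause Guarantees and a Tower of Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan et al. (2020) initialize SAT solvers by running Bayesian Moment Matching (BMM) over the clauses for several epochs and rounding the posterior means. We determine how much additional epochs can achieve in the worst case, for this pre-processor alone and in exact arithmetic. If clauses have at most $k\ge2$ literals, the rounded assignment satisfies, in the long-run average, at least a fraction $k/(2^k+k-1)$ of them, and at least $(k+1)/(2^k+k)$ if the formula is satisfiable. Both constants are optimal when clauses may repeat: for any common Beta prior, there are ordered formulas on which no epoch exceeds them by more than $\varepsilon$. For satisfiable 3-CNF the constant is $4/11$. We also construct Horn 2-CNF formulas of size $\Theta(n)$ that BMM does solve, but only after a number of epochs that is a tower of exponentials of height $n+O(1)$. This holds for every clause order and all Beta priors in a fixed compact range. Exact Bayesian inference needs only $O(n\log n)$ epochs on the same formulas.

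## 1. Introduction

The performance of a conflict-driven clause-learning (CDCL) solver depends on the polarities and the variable order with which it starts. Duan et al. (2020) compute both by approximate Bayesian inference. Every variable carries a Beta distribution, every clause is an observation, and moment matching restores the product form after each observation. With 10 or 100 passes over the clauses, called *epochs*, their method improves several leading solvers.

**The Quality Question.** The method rests on the hypothesis that the rounded posterior means satisfy most clauses. Its authors point out that BMM need not reach a solution, but they do not quantify what it does reach. What fraction of the clauses is guaranteed if epochs are free?

**The Epoch Question.** Their theoretical support is a consistency theorem for BMM in a naïve Bayes model. An analogue for SAT would be useful only if it came with a rate. When BMM does settle on satisfying assignments, how many epochs can it need?

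We answer the first question exactly and prove a non-elementary lower bound for the second. Our results concern the pre-processor, without feedback from learnt clauses. They are not lower bounds on CDCL running time.

### 1.1. Contributions

1. **A Guarantee for Every Formula.** For all Beta priors and clause orders, we prove the long-run guarantees in the first two columns of Table 1. (Section 3)

2. **Matching Examples.** Neither guarantee can be improved, even by picking the best epoch in hindsight. The examples use a common prior, a chosen clause order, unit clauses and repeated clauses. A variant with distinct clauses of exactly $k$ literals gives the third column. (Section 4)

3. **A Tower of Epochs.** No elementary function of the formula size bounds the number of epochs needed, even on bounded-degree Horn 2-CNF formulas that BMM eventually solves. Reordering the clauses or tuning the priors within a fixed compact range does not help. (Section 5)

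*Table 1. Worst-case fraction of clauses satisfied.*

| $k$ | BMM, at most $k$ literals (tight) | BMM, at most $k$, satisfiable (tight) | BMM, exactly $k$, satisfiable (upper bound) | Random assignment, exactly $k$ (expected) |
|---|---|---|---|---|
| 2 | 2/5 | 1/2 | 4/7 | 3/4 |
| 3 | 3/10 | 4/11 | 9/16 | 7/8 |
| $k$ | $\frac{k}{2^k+k-1}$ | $\frac{k+1}{2^k+k}$ | $\frac{k^2}{2^k+k^2-1}$ | $1-2^{-k}$ |

## 2. Bayesian Moment Matching for SAT

**Problem Setup.** A formula is a list of $m$ nonempty clauses, none containing a variable twice. A variable $v$ carries a distribution $Beta(\alpha_v,\beta_v)$ for the probability $\theta_v$ that it is true. We write
$$\tau=\alpha+\beta,\quad \mu=\frac\alpha\tau,\quad \nu=1-\mu,\quad h=\log\frac\alpha\beta,\quad K=\frac{\alpha\beta}{\tau+1}.$$
The same symbols apply to literals, with $\alpha$ and $\beta$ exchanged for $\neg v$.

A clause $C$ has likelihood $1-\prod_{\ell\in C}(1-\theta_\ell)$. For $\ell\in C$, let
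$$q_\ell=\prod_{\ell'\in C\setminus\{\ell\}}\nu_{\ell'},\qquad Z_C=1-q_\ell\nu_\ell,\qquad g_\ell=q_\ell/Z_C .$$
Dropping subscripts, we have $Z\ge\mu$ and $q\le g\le q/(1-q)$. Observing $C$ multiplies the marginal density of $\theta_\ell$ by $1+g(\theta-\mu)$. For all $\ell\in C$ simultaneously, BMM replaces this marginal by the Beta distribution with the same mean and variance. An update of $v$ is *upward* if $v$ occurs positively in $C$, and *downward* otherwise.

An epoch processes each entry of the list once. A *schedule* specifies the order, which may change between epochs. An argument $(t)$ denotes a value after epoch $t$. The output $A_t$ sets $v$ to true exactly when $\mu_v(t)>1/2$, and $\mathrm{val}(A_t)$ is the fraction of clauses it satisfies.

All prior parameters lie in $[1/B,B]$ for some $B\ge1$. Initially, then, $K\ge\kappa:=1/(B^2+2B)$. In this section, implied constants depend only on $B$.

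**One Update.** Primes denote updated values. We call $\delta=h'-h>0$ the *size* of the update of a literal.

**Lemma 1.** *Every update of a literal satisfies the following.*

*(a) $K'\ge K$, so $\alpha,\beta>K\ge\kappa$ at all times. Also $\alpha\le\alpha'\le\alpha+1$ and $\beta'\le\beta$.*

*(b) $\alpha'-\alpha=\Theta(q\mu^2/Z^2)$ and $\beta-\beta'=O(q(1-q)/Z^2)$. If $\mu=\Omega(1)$, then $\alpha'-\alpha=1-O(1-q)$. If $g=O(1)$, then $\alpha'-\alpha=g(1+O(\nu))$ and $\beta-\beta'=g(1+O(\mu))$.*

*(c) $\delta=O(1)$, $\ \delta=e^{O(\delta)}g/(\tau+1)$, and $\tau'=\tau e^{O(\delta)}$.*

*(d) $K'-K=\Theta((g\mu\nu)^2)$, $\ \log(K'/K)=O(g\mu\nu\delta)$, and $\delta^2=O(1/K-1/K')$.*

*Proof.* A Beta distribution has variance $V=\mu\nu/(\tau+1)$ and third central moment $2(\nu-\mu)V/(\tau+2)$. It also has $W:=\mathbb E[\theta(1-\theta)]=\tau V$, so $K=W^2/V$. Put
$$u=\frac{g(\nu-\mu)}{\tau+2},\qquad \Lambda=1+2u-g^2V.$$
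Integrating against $1+g(\theta-\mu)$ gives $\mu'=\mu+gV$, $V'=\Lambda V$ and $W'=(1+u)W$. Hence
$$\tau'=\tau\,\frac{1+u}{\Lambda},\qquad \frac{K'}K=1+\frac{u^2+g^2V}{\Lambda}. \tag{1}$$
So $K$ is nondecreasing. Consequently $K=\Theta(\mu\nu\tau)$ and $1/\tau=O(\mu\nu)$. Expanding $\alpha'=\tau'\mu'$ and $\beta'=\tau'\nu'$ gives
$$\alpha'-\alpha=\frac{g(1+g\nu)\,\alpha(\alpha+1)}{(\tau+1)(\tau+2)\Lambda},\qquad \beta-\beta'=\frac{g(1-g\mu)\,\beta(\beta+1)}{(\tau+1)(\tau+2)\Lambda}. \tag{2}$$

As a function of $w=g\mu\in[0,1]$, $\Lambda$ is a concave quadratic with coefficients $O(1)$. It equals $1$ at $w=0$, and at $w=1$ it equals
$$\Lambda_1=\frac{(\alpha+1)\tau^2}{\alpha(\tau+1)(\tau+2)}\ge\frac{\tau}{\tau+2}.$$
Thus $\Lambda\ge1-w+w\Lambda_1$ and $\Lambda=\Theta(1)$. By (2), $\alpha'-\alpha=w(\mu+w\nu)\Lambda_1/\Lambda$, which is at most $1$ and is $1-O(1-w)$. Parts (a) and (b) now follow from (2), using $1+g\nu=1/Z$ and $1-w=(1-q)/Z$, and using $\Lambda=1+O(1/\tau)$ when $g=O(1)$.

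Let $\xi=g/(\tau+1)$. Then $\xi\le g\mu\nu/K\le1/\kappa$ and $\xi\mu\le1/(1+2\kappa)$. Part (c) follows from
$$\delta=\log(1+\xi\nu)-\log(1-\xi\mu)$$
and from (1), because $|u|\le\xi$, $g^2V=g\mu\nu\xi\le\xi$ and $u\ge-1/2$. Finally $u^2\le\xi^2\le g\mu\nu\xi/K$. So $K'/K-1=\Theta(g\mu\nu\xi)$, a quantity that is both $O(1)$ and $\Omega(K\xi^2)$. This gives (d). ∎

**One Epoch.** Let $S_v(t)$ be the total size of the updates of $v$ in epoch $t$, and let $S_C=\sum_{v\in C}S_v$. A hat denotes a quantity computed from the state at the start of the epoch.

**Lemma 2.** *An update by $C$ has $g=\hat g\,e^{O(S_C)}$ and $\delta=e^{O(S_C)}\hat g/(\hat\tau+1)$. If $v$ occurs in $\deg(v)$ clauses, then*
$$\sum_{t>T}S_v(t)^2=O\big(\deg(v)/K_v(T)\big).$$

*Proof.* The derivative of $\log g_\ell$ with respect to $h_{\ell'}$ is $-\mu_{\ell'}/Z$ for $\ell'\ne\ell$, and $-\mu_\ell(1-Z)/Z$ for $\ell'=\ell$. Both lie in $[-1,0]$. With Lemma 1(c), this proves the first two claims. The last follows from Cauchy–Schwarz and telescoping in Lemma 1(d). ∎

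## 3. What BMM Guarantees

**Theorem 1.** *Let every clause have at most $k\ge2$ literals. For all Beta priors and every schedule,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{val}(A_t)\ \ge\ \frac{k}{2^k+k-1}.$$
*If the formula is satisfiable, the right side can be replaced by $(k+1)/(2^k+k)$.*

**Optimality on Average.** Let $f=\sum_C\log Z_C$ and $G_v=\partial f/\partial\mu_v$. Thus $G_v$ is the sum of $g$ over the positive occurrences of $v$ minus the sum over the negative ones. We show that the first-order conditions for maximizing $f$ on the cube hold on average, including those at the boundary. We do not assume that the means converge.

Here constants may depend on the formula. Write $\operatorname{avg}$ for the average over $t=1,\dots,T$, and call a sequence $a(t)$ *null* if $\operatorname{avg}|a|\to0$.

**Lemma 3.** *The sequence $f(t)$ has a finite limit, and $\mu_v\nu_vG_v$ is null for every $v$. If $d:(0,1)\to\mathbb R$ is bounded, tends to $-1$ at $0$ and tends to $1$ at $1$, then $\liminf\operatorname{avg}\,d(\mu_v)G_v\ge0$.*

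*Proof.* Write $S=\sum_vS_v(t+1)$. By Lemma 2, $\sum_tS^2<\infty$ and
$$h_v(t+1)-h_v(t)=\frac{G_v}{\tau_v+1}+O(S^2), \tag{3}$$
where unmarked quantities are taken at time $t$. The derivative $\partial f/\partial h_v=\mu_v\nu_vG_v$ is a signed sum of terms $g\mu\nu\in(0,1]$, whose logarithms are Lipschitz in $h$. So $f$ has bounded gradient and Hessian in $h$, and
$$f(t+1)-f(t)=\sum_v\frac{\mu_v\nu_vG_v^2}{\tau_v+1}+O(S^2). \tag{4}$$
Since $f\le0$, the first term is summable over $t$ and $f(t)$ converges. Each $Z_C\ge e^f$ is therefore bounded away from zero, so all $g$ and $G_v$ are $O(1)$. As $\tau_v=O(t)$, Kronecker's lemma shows that $\mu_v\nu_vG_v^2$ and $tS^2$ are null. By Cauchy–Schwarz, so are $\mu_v\nu_vG_v$ and $S$.

Fix $v$ and drop the subscript. By (1), one update of a literal changes $\tau$ by $\tau(g^2V-u)/\Lambda=g(\mu-\nu)+O(\mu\nu)$. Summing over an epoch,
$$\tau(t+1)-\tau(t)=(\mu-\nu)G+O(\mu\nu+S).$$
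For an integer $r\ge1$, let $\chi=(\mu-\nu)^{2r}$, so that $\chi\mu\nu\le1/r$. By (3),
$$\tau(t+1)\,|\chi(t+1)-\chi(t)|=O_r(\mu\nu|G|+tS^2),$$
which is null. The increments of $\chi\tau$ therefore equal $(\mu-\nu)^{2r+1}G+O(1/r)$ plus a null sequence. Since $\chi\tau\ge0$,
$$\liminf\operatorname{avg}\,(\mu-\nu)^{2r+1}G\ge-O(1/r).$$
For each $\eta>0$ we have $|d(\mu)-(\mu-\nu)^{2r+1}|\le\eta+O_{\eta,r,d}(\mu\nu)$. The product of this difference with $G$ is thus null. Letting $r\to\infty$ finishes the proof. ∎

*Proof of Theorem 1.* For each literal $\ell$ true in $A_t$, set $d_\ell=\mu_\ell$ and $d_{\neg\ell}=-d_\ell$. Then
$$\sum_vd_vG_v=\sum_C\Gamma_C,\qquad \Gamma_C=\frac1{Z_C}\sum_{\ell\in C}d_\ell q_\ell .$$
By Lemma 3, $\liminf\operatorname{avg}\sum_C\Gamma_C\ge0$. If $\Gamma_C\le1$ for satisfied clauses and $\Gamma_C\le-\gamma$ for falsified ones, it follows that $\liminf\operatorname{avg}\mathrm{val}(A_t)\ge\gamma/(1+\gamma)$.

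Draw the variables independently with probabilities $\mu_v$. Then $C$ is satisfied with probability $Z=Z_C$, and $\ell$ is its only true literal with probability $\mu_\ell q_\ell$. Also $\nu_\ell q_\ell=P:=1-Z$. This gives $\Gamma_C\le1$ for every clause. A clause of length $j$ falsified by $A_t$ has $P\ge2^{-j}$, so
$$\Gamma_C=-\frac{jP}{Z}\le-\frac{j}{2^j-1}\le-\frac{k}{2^k-1}.$$
This proves the first bound.

Now let $A^*$ be a satisfying assignment. Change $d_\ell$ to $1$, and $d_{\neg\ell}$ to $-1$, whenever $\ell$ is true in $A_t$ and false in $A^*$. Lemma 3 still applies to each variable. In a clause $C$, fix a literal $\ell^*$ true in $A^*$.

If $A_t$ falsifies $C$ and $|C|=j$, then $\ell^*$ contributes $-q_{\ell^*}\le-2^{1-j}$ to $Z\Gamma_C$, and every other literal contributes at most $-2^{-j}$. Hence
$$\Gamma_C\le-\frac{j+1}{2^j-1}\le-\frac{k+1}{2^k-1}.$$

If $A_t$ satisfies $C$, let $J$ be the number of its literals true in $A_t$ and false in $A^*$. Let $I=1$ if $\ell^*$ is false in $A_t$, and $I=0$ otherwise. Since $q_\ell=\mu_\ell q_\ell+P$,
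$$Z\Gamma_C\le\Pr[\text{exactly one literal of }C\text{ is true}]+(J-I)P.$$
There are at least $J-I$ pairs of literals of $C$ that are both true in $A_t$. For each pair, the probability that exactly these two literals are true is at least $P$. All these events are disjoint and satisfy $C$, so $Z\Gamma_C\le Z$. ∎

**Corollary 1.** *Let every clause have at least $j$ literals, and replace $A_t$ by an independent sample with probabilities $\mu_v(t)$. For all Beta priors and every schedule, the expected fraction of satisfied clauses has $\liminf\operatorname{avg}$ at least $j/(j+1)$.*

*Proof.* Taking $d_\ell=\mu_\ell-\nu_\ell$ gives $\Gamma_C\le(Z-jP)/Z=j+1-j/Z$. By Lemma 3, the average of $1/Z_C$ over clauses and epochs has upper limit at most $(j+1)/j$. Apply Jensen's inequality. ∎

## 4. Formulas on Which No Epoch Does Better

**Theorem 2.** *Fix $k\ge2$, $\varepsilon>0$, and a Beta prior shared by all variables. For each item below there is a formula, read in a fixed order, on which the bound holds for every $t\ge1$.*

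*(a) Clauses have at most $k$ literals, and $\mathrm{val}(A_t)\le\frac{k}{2^k+k-1}+\varepsilon$.*

*(b) The formula is satisfiable and Horn, clauses have at most $k$ literals, and $\mathrm{val}(A_t)\le\frac{k+1}{2^k+k}+\varepsilon$.*

*(c) The formula is satisfiable, its clauses are distinct and have exactly $k$ literals, and $\mathrm{val}(A_t)\le\frac{k^2}{2^k+k^2-1}+\varepsilon$.*

The proof occupies the rest of this section.

**The Core.** Let $\ell_j=x_j$ for $j<k$, and let $\ell_k=\neg x_k$. Take a large integer $r$ and put $M=(r-2)(2^k-1)$. The *core* consists of

- $r$ copies of $(\ell_j)$ and one copy of $(\neg\ell_j)$, for each $j$;
- $M$ copies of $(\neg\ell_1\vee\dots\vee\neg\ell_k)$.

With $p_j=\mu_{\ell_j}$, its function $f$ is
$$f_0=\sum_j\big(r\log p_j+\log(1-p_j)\big)+M\log\Big(1-\prod_jp_j\Big).$$
This is symmetric, strictly concave in $(\log p_j)_j$, and tends to $-\infty$ at the boundary of the cube. Its only stationary point is therefore its maximizer $(p,\dots,p)$, where
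$$r=\frac p{1-p}+M\frac{p^k}{1-p^k}.$$
The right side is increasing, equals $r-1$ at $1/2$, and exceeds $r$ at $2/3$. So $1/2<p<2/3$.

By Lemma 3, the means of BMM on the core stay in a compact subset of the open cube, and a subsequence tends to the stationary point. Since $f_0(t)$ converges, the whole sequence does. By Lemma 1(d), every $K_{x_j}\to\infty$.

Eventually, then, the output makes every $\ell_j$ true and satisfies $kr$ of the $kr+k+M$ clauses. Listing the core sufficiently many times in succession makes this hold from the first epoch. For large $r$, this proves (a).

**Making the Core Satisfiable.** We add variables $y_1,\dots,y_a$ that make the formula satisfiable but that BMM keeps near false.

- For (b), let $a=2$ and append $y_1$ to each core clause that has no positive literal.
- For (c), let $a=k$ and append $y_1\vee\dots\vee y_{k-1}$ to each unit clause.

Give each copy of $(\ell_j)$ weight $1$ and each $(\neg\ell_j)$ weight $2$. Let $\omega_i$ be the total weight of the clauses that received $y_i$. A *block* is the padded core followed by $\omega_i+1$ copies of
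$$Q_i=\Big(\neg y_i\vee\bigvee_{i'\ne i}y_{i'}\Big)$$
for each $i$. The *prefix* contains, for each $i$, $N$ clauses consisting of $\neg y_i$ and $a-1$ fresh positive literals. The formula is the prefix followed by $N^2$ blocks.

Every clause has a positive literal, so the formula is satisfiable. In (b) every clause has exactly one, so the formula is Horn.

We claim that for large $N$, every $A_t$ makes all $\ell_j$ true and all $y_i$ false. In each block, $A_t$ then falsifies $M+k$ clauses and satisfies $kr+\sum_i(\omega_i+1)$. The latter number is $(k+1)r+O_k(1)$ in (b) and $k^2r+O_k(1)$ in (c). The prefix is an $O(1/N)$ fraction of the formula, so the stated bounds follow.

**Proof of the Claim.** Constants may depend on $k$, $r$ and the prior. Choose $\eta>0$ so that $\{f_0\ge\max f_0-2\eta\}$ is a compact subset of $(1/2,2/3)^k$. Next choose a large constant $K_0$. Then choose $t_0$ so that after $t_0$ epochs on the core,
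$$f_0>\max f_0-\eta\quad\text{and}\quad K_{x_j}>K_0\ \text{ for all }j. \tag{5}$$

By Lemma 1(a,b), the first reading of the prefix leaves $\alpha_{y_i}\le B$ and $\beta_{y_i}=\Omega(N)$. By Lemma 1(a,c), $\alpha_{y_i}=O_{t_0}(1)$ and $\beta_{y_i}=\Omega_{t_0}(N)$ throughout the first $t_0$ blocks. The update is continuous in the parameters and in $q$. So for large $N$, (5) also holds after $t_0$ blocks of the padded formula.

Let $\alpha_i^0,\beta_i^0$ be the parameters of $y_i$ at that moment. We show by induction that $n$ blocks later, counting across epochs,
$$f_0\ge\max f_0-2\eta,\qquad \alpha_{y_i}\le\alpha_i^0+1,\qquad \beta_{y_i}\ge\beta_i^0+n/2. \tag{6}$$
Later readings of the prefix preserve (6), by Lemma 1(a). Given (6), every $\mu_{y_i}$ stays below some $\lambda_n=O_{t_0}(1/(N+n))$ throughout the next block. The total size $S$ of the updates of the $x_j$ in that block is $O(K_0^{-1/2})$, so all $p_j$ stay in $(1/2,2/3)$.

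A padded clause therefore updates $y_i$ with $g\le q/(1-q)$ at most its weight. A clause $Q_{i'}$ with $i'\ne i$ updates it with $g=O(\lambda_n)$. Each $Q_i$ updates it downward with $g=1+O(\lambda_n)$. By Lemma 1(b), the block raises $\beta_{y_i}$ by at least $1-O(\lambda_n)\ge1/2$, and raises $\alpha_{y_i}$ by at most $O(\lambda_n^2)$. Note that $\sum_n\lambda_n^2=O_{t_0}(1/N)$.

For updates of the $x_j$, padding changes $g$ by a factor $e^{O(\lambda_n)}$. As in (3) and (4), the block lowers $f_0$ by at most $O(S^2+S\lambda_n)$. By Lemma 1(d), these losses total $O(1/K_0+\sum_n\lambda_n^2)$, which is below $\eta$ for large $K_0$ and $N$. This proves (6) and the claim.

**Removing Repetitions.** For (c), number the clauses $c=1,\dots,m$ and fix an order on the variables. Make copies $v^{(z)}$ of each variable, for $z\in\mathbb Z_m$. Replace clause $c$ by $m$ consecutive clauses indexed by $z$, in which the first variable has superscript $z+c$ and the others have superscript $z$.

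The new clauses are distinct. The replacements of one clause use each copy of each of its variables exactly once. By induction, every copy has the same parameters as its original, so $\mathrm{val}(A_t)$ is unchanged. ∎

## 5. Formulas That Need a Tower of Epochs

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

**Theorem 3.** *For every $B\ge1$ there are a constant $c_B$ and satisfiable Horn 2-CNF formulas $\phi_n$, $n\ge2$, with $\Theta_B(n)$ distinct clauses and at most $c_B$ occurrences of each variable, such that the following hold for all priors with parameters in $[1/B,B]$ and every schedule.*

*(a) $A_t$ falsifies $\phi_n$ for all $1\le t\le\mathrm{tow}(n)$.*

*(b) $A_t$ satisfies $\phi_n$ for all $t\ge\mathrm{tow}(n+c_B)$.*

*(c) The rounded means of the exact posterior after $t$ epochs satisfy $\phi_n$ for all $t\ge c_Bn\log n$.*

**Construction.** Let $D$ be a large integer depending only on $B$. For $j,j'\in\{1,\dots,10\}$ and $l\in\{1,\dots,D\}$, take the clauses
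$$\begin{aligned}
\text{gate:}\quad&(s_{i,j}\vee x_{i+1,j}),\quad(s_{i,j}\vee\neg x_{i+1,j})&&(0\le i<n),\\
\text{hold:}\quad&(\neg s_{i,j}\vee x_{i,j'})&&(1\le i<n),\\
&(\neg s_{i,j}\vee y_{i,j,l})&&(0\le i<n).
\end{aligned}$$
The first index of a variable is its *layer*. The positive variable of a hold clause is a *holder*, and $s_{i,j}$ is the *gate* of $x_{i+1,j}$. An assignment is satisfying exactly when every $s$ and every holder is true.

Negating all variables gives the Horn formula $\phi_n$, which the all-false assignment satisfies. The updates commute with this renaming, so we keep the displayed signs.

The mechanism is as follows. While $s$ is near false, its gate clauses feed contradictory evidence to a variable $x$ of the next layer. After $T$ epochs, $x$ has mean near $1/2$ and $\tau_x$ of order $T$. The only net push on $x$ comes from hold clauses and has strength $O(1/t)$. So $x$ cannot move appreciably until $\log t$ is comparable to $T$, and until then it keeps the variables $s$ of its own layer near false.

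Let $\delta^+$ and $\delta^-$ be the sizes of the upward and downward gate updates of $x$ in one epoch, and let $s$ be its gate. Lemma 2 gives
$$\log\frac{\delta^+}{\delta^-}=\log\frac{1-\hat\nu_s\hat\mu_x}{1-\hat\nu_s\hat\nu_x}+O(S_x+S_s). \tag{7}$$

### 5.1. The Lower Bound

Here constants depend on $B$, but not on $D$ or $n$. Put $D_0=D$, $D_{i+1}=2^{D_i}$ and $T_i=D_i^2$. We show that every $s$ in layer $i$ has $\mu_s(t)<1/2$ for $1\le t\le T_i$. Since $T_{n-1}\ge\mathrm{tow}(n)$, this proves (a).

**The First $T_0$ Epochs.** We claim that for some constant $c>0$, all $0\le t\le T_0$ and all layers,
$$\alpha_s\le B+3,\quad \alpha_y\le B+2,\quad |\alpha_x-t|,\,|\beta_x-t|\le B+12,\quad \beta_s\ge cDt. \tag{8}$$
By Lemma 1(a), all but the last inequality hold at $t=0$ and $t=1$ with slack at least $1$.

Assume (8) up to time $t$. Each $x$ has at most 12 updates per epoch, so $\mu_x,\nu_x=\Omega(1)$ throughout epoch $t+1$. Likewise $\nu_s,\nu_y=\Omega(1)$. By Lemma 1(b), each of the $D$ clauses $(\neg s\vee y)$ raises $\beta_s$ by $\Omega(1)$. Only the two gate clauses lower $\beta_s$, each by $O(1)$. For large $D$, this gives the last inequality at $t+1$.

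It also shows that, for $t\ge1$, every $\mu_s$ is at most $\lambda=O(1/(Dt))$ throughout epoch $t+1$. By Lemma 1(b), in this epoch:

- $\alpha_s$ and $\alpha_y$ grow by at most $O(\lambda)$;
- each gate update of $x$ adds $1-O(\lambda)$ to one parameter and subtracts $O(\lambda)$ from the other;
- each hold update of $x$ changes its parameters by $O(\lambda)$.

The errors sum to $O((\log T_0)/D)<1$, which proves (8).

**Later Epochs.** We claim that for $T_0\le t\le T_i$, the variables $s$ and $x$ of layer $i$ satisfy
$$\alpha_s\le B+4,\qquad \beta_s\ge t/2,\qquad |h_x|\le1/10. \tag{9}$$
By (8), this holds at $T_0$, with $h_x(T_0)=O(D^{-2})$ and $K_x(T_0)=\Omega(D^2)$. Lemma 2 then gives
$$\sum_{t>T_0}S_x(t)^2=O(D^{-2}),\qquad \sum_{t>T_0}S_s(t)^2=O(D). \tag{10}$$

Assume (9) up to time $t$ for all layers to which it applies, and let $t+1\le T_i$, so that $i\ge1$. By (10), every $x$ in layers $i$ and $i+1$ has $\mu_x\in[0.4,0.6]$ throughout epoch $t+1$.

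Consider $s$ in layer $i$. It has only two upward updates, so $\mu_s=O(1/t)$ throughout the epoch. These two updates have $g\le1.5$. Its ten downward updates from clauses $(\neg s\vee x)$ have $0.4\le g\le1.5$. Its remaining updates neither lower $\beta_s$ nor raise $\alpha_s$. By Lemma 1(b), $\beta_s$ gains at least $4-3-O(1/t)\ge1/2$, and $\alpha_s$ gains at most $O(1/t^2)$. The latter gains sum to $O(1/T_0)$, so the first two inequalities persist.

Now consider $x$ in layer $i$, with gate $s$, and let $T_0\le t'\le t$. Up to epoch $T_{i-1}$ the gate has $\nu_s\ge1/2$, so each gate update raises $K_x$ by $\Omega(1)$, by Lemma 1(d). Thus
$$\tau_x(t')\ge K_x(t')=\Omega(\min\{t',T_{i-1}\}).$$
A hold update of $x$ in epoch $t'+1$ has $g=O(1/t')$. The total size of these updates is therefore
$$O\Big(\sum_{t'=T_0}^{T_i}\frac1{t'\min\{t',T_{i-1}\}}\Big)=O\Big(\frac1{T_0}+\frac{\log T_i}{T_{i-1}}\Big)=O(1/D). \tag{11}$$

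If an epoch starts with $h_x\ge0$, the first term on the right of (7) is nonpositive, so
$$\delta^+-\delta^-\le\delta^+\log(\delta^+/\delta^-)\le O(S_x(S_x+S_s)).$$
If it starts with $h_x\le0$, the same bound holds for $\delta^--\delta^+$. In either case the epoch ends with
$$|h_x|\le\max\{|\hat h_x|,S_x\}+O(S_x(S_x+S_s))+(\text{total size of its hold updates of }x).$$
Iterating, and using (10), (11) and Cauchy–Schwarz, we get $|h_x(t+1)|=O(D^{-1/2})\le1/10$. This proves (9), and with it part (a). ∎

### 5.2. The Matching Upper Bound

Now $D$ is fixed. Constants may depend on $B$ and $D$, but not on $n$ or the layer. Every variable has $\sum_tS_v(t)^2=O(1)$, and during epoch $t$ its parameters lie in $[\kappa,O(t)]$.

Let $\eta=1/(10(D+10))$. Call a layer *open at* $U\ge2$ if each of its holders $z$ has $\nu_z\le\eta$ at all moments after epoch $U$.

**Lemma 4.** *If the layer of $s$ is open at $U$, then $\nu_s(t)\le U^{O(1)}/t$ for all $t\ge U$.*

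*Proof.* Call an epoch after $U$ *calm* if, for all updates of $s$, the factors $e^{O(S_C)}$ of Lemma 2 lie in $[0.9,1.1]$. All but $O(1)$ of these epochs are calm. Each exception changes $h_s$, $\log\mu_s$ and $\log K_s$ by $O(1)$.

The two upward updates of $s$ have values $\hat g$ summing to at least $\hat\mu_x+\hat\nu_x=1$. The downward ones have values summing to at most $2\eta(D+10)=0.2$. So in a calm epoch, $h_s$ increases by an amount
$$b\ge\max\Big\{\frac{S_s}2,\ \frac1{2(\hat\tau_s+1)}\Big\}.$$
In particular, $\mu_s\ge U^{-O(1)}$ from epoch $U$ on.

Every such update of $s$ has $g\mu\nu\le\nu_s$, since $g\mu_s\le1$ for upward updates and $g\le1$ for downward ones. By Lemma 1(d), a calm epoch raises $\log K_s$ by $O(\hat\nu_sb)$. As $d\log\mu/dh=\nu$, this is at most a constant times the increase of $\log\mu_s$. These increases total $O(\log U)$, so $K_s\le U^{O(1)}$ at all times. Hence
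$$\tau_s=\Theta(K_se^{h_s}/\mu_s^2)\le U^{O(1)}e^{h_s}.$$
A calm epoch thus raises $e^{h_s}$ by at least $e^{\hat h_s}b\ge U^{-O(1)}$. The exceptions together cost a constant factor. So $1/\nu_s(t)\ge e^{h_s(t)}\ge tU^{-O(1)}$. ∎

**Lemma 5.** *Layer $0$ is open at some $U_0=O(1)$. If $1\le i<n$ and layer $i-1$ is open at $U$, then layer $i$ is open at $\exp(U^{O(1)})$.*

*Proof.* Let $z$ be a holder in layer $i$, and take $U=2$ if $i=0$.

Suppose first that $z$ has a gate $s$. By Lemma 4, there is $U'=U^{O(1)}$ such that $\nu_s\le1/2$ after epoch $U'$ and $\sum_{t\ge U'}\nu_s(t)^2\le1$. From then on, gate updates of $z$ have $g,\delta=O(\hat\nu_s)$, and (7) gives
$$|\delta^+-\delta^-|=O\big(\hat\nu_s(\hat\nu_s+S_z+S_s)\big).$$
By Cauchy–Schwarz, these differences sum to $O(1)$. By Lemma 1(d), the gate updates also add only $O(1)$ to $\log K_z$. If $z$ has no gate, both conclusions are trivial with $U'=U$.

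Let $H(t)$ be the total size of the hold updates of $z$ in epochs $U'+1,\dots,t$. All of them are upward, so
$$|h_z(t)-H(t)|=O(\log U),\qquad \log K_z(t)\le O(H(t)+\log U).$$
Therefore $\tau_z(t)\le(Ue^{H(t)})^{O(1)}$. Epoch $t+1$ contains a hold update of $z$ with $g\ge q=\Omega(1/t)$, and so
$$H(t+1)-H(t)\ge\frac{(Ue^{H(t)})^{-O(1)}}{t}.$$
For any constant $c$, the nondecreasing sequence $H$ thus passes $c\log U$ by epoch $\exp(U^{O_c(1)})$. For large $c$, this keeps $\nu_z\le\eta$ at all later moments. ∎

By Lemma 5, there is an integer constant $c$ such that layer $i$ is open at $U_i=2^{U_{i-1}^c}$, where we may assume $U_0\ge c+1$. Then $U_i^{c+1}\le2^{U_{i-1}^{c+1}}$, so $U_i\le\mathrm{tow}(i+O(1))$. By Lemma 4, after epoch $U_{n-1}^{O(1)}$ every $s$ and every holder has mean above $1/2$. This proves part (b). ∎

### 5.3. Comparison with Exact Inference

After $t$ epochs, the exact posterior is proportional to the prior times $L(\theta)^t$, where $L$ is the product of the clause likelihoods. Let $E$ be the event that some $s$ or some holder has $\theta\le0.9$.

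On $E$ we have $L\le0.995$. Indeed, either some $\theta_s\le0.99$, and one of its gate clauses has likelihood at most $0.995$, or some hold clause has likelihood at most $0.901$.

On the box where every $\theta_v\ge1-1/(400m)$, we have $L\ge0.9975$, because each clause has a positive literal. This box has prior mass $e^{-O(n\log n)}$. So $E$ has posterior probability at most
$$e^{O(n\log n)}(0.995/0.9975)^t,$$
which is below $1/3$ for $t\ge c_Bn\log n$. Every $s$ and every holder then has posterior mean at least $0.6$. This proves part (c). ∎

## 6. Related Work

BMM was developed for online learning in latent-variable models (Omar, 2016; Jaini & Poupart, 2016), and is closely related to assumed density filtering (Minka, 2001). Duan et al. (2020) prove its consistency for one mixing weight with i.i.d. data. Hjort & Titterington (2026) argue that in such a model the precision grows at the rate of the Fisher information, and Lemma 1(d) can be read as a pathwise counterpart. Neither analysis covers interacting variables or repeated passes. We know of no earlier worst-case clause guarantee or epoch lower bound for BMM on SAT.

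Summing local optimality conditions is a standard tool in the analysis of MAX-SAT local search (Hansen & Jaumard, 1990; Khanna et al., 1998), where the constant $j/(j+1)$ also appears. Telescoping squared step sizes is familiar from adaptive gradient methods (Duchi et al., 2011). Vinyals (2020) gives hard formulas for the dynamic branching heuristics that take over after initialization.

Chains in which each stage delays the next give exponential lower bounds for gradient descent (Du et al., 2017). Anagnostides et al. (2026) prove exponential and doubly exponential lower bounds for follow-the-regularized-leader in potential games. We borrow the idea of chaining delays. In our chain, each constant-size stage exponentiates the delay, because BMM retains the confidence it gained from contradictory clauses after they stop contradicting each other.

## 7. Conclusion

On satisfiable formulas with at most $k$ literals per clause and repetitions allowed, the worst-case guarantee of BMM with unlimited epochs is exactly $(k+1)/(2^k+k)$. For $k\ge3$ this is below the $1/2$ achieved by the better of the two constant assignments. Sampling the polarities instead of rounding them raises the long-run guarantee to at least $1/2$ in expectation. Even where BMM eventually succeeds, moment matching can turn $O(n\log n)$ epochs into a tower of height $n$. An explanation of the method's empirical success must therefore use the structure of the benchmarks or the interaction with the solver.

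Two questions remain open. One is the exact constant for clauses of exactly $k$ literals. The other is whether, with uniform priors and a fixed clause order, some computable function of the formula size bounds the number of epochs on all formulas that BMM eventually solves.
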